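# A Bounded Polynomial Tracking Neurodynamic for Distributed Optimization under Private Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a continuous-time neurodynamic system with which $n$ agents on a fixed connected undirected graph minimize a sum of private smooth strongly convex costs under private linear matrix inequalities (LMIs). Apart from one local Hessian–vector product per agent, the vector field is a polynomial of degree five. It contains no projection, nonsmooth activation, division or matrix inversion. From a prescribed initialization at a common strictly feasible point, every agent satisfies the constraints of all agents at all times. The estimates converge to the minimizer at an exponential rate of order $\mu^2\nu^2/(n\sqrt m)$, where $\mu$ is the inverse condition number of the costs, $\nu$ the normalized spectral gap and $m$ the total order of the LMIs. All states remain bounded. Neither the rate nor the state bounds depend on the constraint matrices, and no rank or strict complementarity condition is needed. Accuracy $\epsilon$ is still reached under disturbances of inverse-polynomial size. As a consequence, linear and semidefinite programs with a known interior point and a solution of known size are solved in time logarithmic in $1/\epsilon$. In contrast, on a planar two-agent family, bounded monotone Lipschitz flows need time $\Omega(1/\epsilon)$, and no locally Lipschitz flow has bounded exact equilibria that are globally exponentially stable uniformly in the data. Finally, under an odd-degree condition, every real-analytic flow for a scalar nonnegativity constraint has non-optimal equilibria.

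## I. Introduction

Distributed optimization under inequality constraints appears in multi-site regression, resource sharing and cooperative control, where each participant has its own costs and operating limits. Neurodynamic optimization aims to solve such problems by letting a circuit settle [2], [3]. Multiplying a vector field by a constant multiplies its rate, so a continuous-time rate is informative only when signals and gains are bounded. The operations must also be ones that a circuit can perform.

Gradient tracking and related methods converge linearly when all agents share one nonsmooth term [4], [5]. With private nonsmooth terms, gradient and proximal oracles admit no dimension-free linear rate [4]. For the shared nonnegative orthant, Li, Guo and Meng [1] combine a Hessian-driven tracker with a perturbed dual equation and remove the state projection. Their field retains a positive part, and their trajectories may leave the feasible set. Their global rate requires quadratic costs and an LMI certificate for the instance. They list time-varying topologies as open.

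For general inequalities, primal–dual flows are globally exponentially stable when the constraints are affine with full row rank [6], and semi-globally so when the active gradients are independent [7]. These rates depend on the conditioning of the constraints, and global exponential stability can fail [7]. Liu and Hu [8] characterize it for a Fischer–Burmeister flow by a condition that excludes bounded polyhedra.

Interior-point methods avoid this dependence [9]. Their continuous-time and distributed versions, however, solve Newton systems [10]–[13], which become ill-conditioned near the boundary. General polynomial differential equations can simulate digital algorithms [14], and reaction networks can perform arithmetic at input-independent speed [15]. Neither result concerns a network with private constraints.

To our knowledge, no bounded-gain distributed flow was known to have an exponential rate independent of the constraint matrices. This paper makes three contributions.

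1. **A tracking flow for private LMIs.** For smooth strongly convex costs and a common strictly feasible starting point, it converges at an explicit rate that does not depend on the constraint matrices. Each agent remains feasible even for constraints it does not hold. The result covers exponentially mixing time-varying balanced digraphs (Theorem 1).

2. **A bounded polynomial realization.** On a fixed undirected graph, the same trajectories are generated by adders, multipliers, integrators and local Hessian–vector products, with bounded states (Theorem 2). Inverse-polynomial precision suffices (Theorem 3). Linear costs are handled by regularization (Corollary 1).

3. **Limits of the usual designs.** Lipschitz flows that are monotone, or uniformly globally exponentially stable, cannot give such a guarantee with bounded states (Theorem 4). Under an odd-degree condition, analytic flows cannot have only optimal equilibria (Theorem 5).

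Several ingredients are borrowed. The Hessian-driven tracker is used in [1], joint tracking of gradients and Hessians in Newton–Raphson consensus [16], and local norms in [9]. The closest precedent for our realization is the description of the centralized linear-programming central path by an autonomous equation for a projection matrix [17], [18]. Dividing signals by a shrinking scale is familiar from quantized control [19].

Section II poses the problem, Section III presents the algorithm, Section IV proves convergence, and Section V treats the other designs. The study is theoretical and reports no simulations.

## II. Problem Formulation

A network of $n\ge2$ agents solves
$$
\min_{x\in\mathcal K}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad 
\mathcal K=\{x\in\mathbb R^d:S_i(x)\succeq0,\ i=1,\dots,n\}.\tag{1}
$$
Only agent $i$ holds the cost $f_i$ and the affine map $S_i$. This map takes values in the space $\mathbb S^{m_i}$ of symmetric matrices of order $m_i\ge1$, and we put $m=\sum_im_i$. Linear inequalities correspond to diagonal $S_i$. Convex quadratic and second-order cone constraints are also of this form.

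We assume that the agents know a common point at which every $S_i$ is positive definite. After a translation and one local congruence,
$$
S_i(x)=I+\mathcal A_ix,\qquad \mathcal A_i:\mathbb R^d\to\mathbb S^{m_i}\ \text{linear}.
$$
Fix $D\ge1$ with $\|\mathcal A_i\|\le D$ for all $i$. Nothing else is required of the constraints.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The space $\mathbb S^k$ carries the trace inner product, with norm $\|\cdot\|_F$, and a star denotes the adjoint. We write $Y\circ Z=(YZ+ZY)/2$ and $(Y\circ\mathcal V)u=Y\circ(\mathcal Vu)$. For a family $y=(y_i)$ of vectors or matrices, $\bar y$ is its average and $\tilde y_i=y_i-\bar y$. The graph Laplacian acts by $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$.

## III. Algorithm Design and Structural Analysis

### A. Algorithm Design

Let $\eta,\gamma>0$ be gains. Every agent runs the logistic clock
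$$
\dot\rho=-\gamma\tau,\qquad \tau=\rho(1-\rho),\qquad \rho(0)=\rho_0=1-\frac1{2D}.\tag{2}
$$
Then $\dot\tau=\theta\tau$ with $\theta=\gamma(2\rho-1)\in[-\gamma,\gamma]$. Moreover $\tau_0=\tau(0)=\rho_0/(2D)$ and $\rho(t)\le2De^{-\gamma t}$.

With the barrier $B_i=-\log\det S_i$, define
$$
g_i=\nabla f_i(x_i)+\tau^2\nabla B_i(x_i)-\rho b_i,\qquad 
\Gamma_i=\tau^2\nabla^2B_i(x_i),\tag{3}
$$
where $b_i=(\nabla f_i(0)-\tau_0^2\mathcal A_i^*I)/\rho_0$. This choice gives $g_i=0$ at $t=0$, $x_i=0$. Under consensus, the equation $\bar g=0$ describes a shifted central path starting at the origin.

The *tracking flow* follows this path:
$$
\begin{aligned}
\dot x_i&=-(\mathcal Lx)_i-\eta M_i^{-1}q_i,& x_i(0)&=0,\\
\dot q_i&=-(\mathcal Lq)_i+\dot g_i,& q_i(0)&=0,\\
\dot M_i&=-(\mathcal LM)_i+\dot\Gamma_i,& M_i(0)&=I.
\end{aligned}\tag{4}
$$
It is defined where all $S_i(x_i)$ and $M_i$ are positive definite.

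To expand its inputs, choose any $G_i$ with $G_i^\top G_i=S_i(x_i)^{-1}$ and put $Z_i(u)=G_i(\mathcal A_iu)G_i^\top$. Differentiation gives
$$
\begin{gathered}
\nabla B_i(x_i)^\top u=-\operatorname{tr}Z_i(u),\qquad 
u^\top\Gamma_iu=\tau^2\|Z_i(u)\|_F^2,\\
u^\top\dot\Gamma_iu=2\tau^2\operatorname{tr}\big[(\theta I-Z_i(\dot x_i))Z_i(u)^2\big],
\end{gathered}\tag{5}
$$
and
$$
\dot g_i=H_i\dot x_i+r_i,\qquad H_i=\nabla^2f_i(x_i)+\Gamma_i,\qquad r_i=2\theta\tau^2\nabla B_i(x_i)+\gamma\tau b_i.\tag{6}
$$

System (4) contains inverses, and $M_i$ may grow without bound. We therefore do not implement it directly. Each agent instead keeps a moving frame $R_i$ with $R_i^\top M_iR_i=I$, and stores its tracker and constraint in that frame at the scale $\tau$.

Agent $i$ has the states $x_i,p_i\in\mathbb R^d$, $R_i\in\mathbb R^{d\times d}$ and a linear map $\mathcal V_i:\mathbb R^d\to\mathbb S^{m_i}$. Each ordered pair of neighbors has a relative frame $T_{ij}\in\mathbb R^{d\times d}$ and a relative position $\xi_{ij}\in\mathbb R^d$. Agent $i$ forms the signals
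$$
\begin{gathered}
v_i=\sum_ja_{ij}\xi_{ij}-\eta p_i,\qquad Y_i=\mathcal V_iv_i,\qquad 
\mathcal U_i=\theta\mathcal V_i-Y_i\circ\mathcal V_i,\\
N_i=\mathcal V_i^*\mathcal U_i+\frac12\sum_ja_{ij}(T_{ji}^\top T_{ji}-I).
\end{gathered}
$$
The matrix $N_i$ is symmetric. The proposed *neurodynamic system* consists of (2) and
$$
\begin{aligned}
\dot x_i&=\tau R_iv_i,\\
\dot p_i&=-(N_i+\theta I)p_i+\sum_ja_{ij}(T_{ji}^\top p_j-p_i)\\
&\quad+R_i^\top\big(\nabla^2f_i(x_i)R_iv_i+\gamma b_i\big)+\mathcal V_i^*(Y_i-2\theta I),\\
\dot R_i&=-R_iN_i,\\
\dot{\mathcal V}_i&=\mathcal U_i-\mathcal V_iN_i,\\
\dot T_{ij}&=N_iT_{ij}-T_{ij}N_j,\\
\dot\xi_{ij}&=(N_i-\theta I)\xi_{ij}+T_{ij}v_j-v_i,
\end{aligned}\tag{7}
$$
with the initialization
$$
x_i=p_i=\xi_{ij}=0,\qquad R_i=T_{ij}=I,\qquad \mathcal V_i=\tau_0\mathcal A_i.\tag{8}
$$
Signals pass only between neighbors. For quadratic costs, the right-hand side is a polynomial of degree five. The constraints are never evaluated after $t=0$: they enter only through the initialization and the constant input $b_i$.

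### B. Algorithm Properties

**Proposition 1 (Conservation).** *If $\mathbf 1^\top\mathcal L=0$, the trackers in (4) satisfy $\bar q=\bar g$. The average $Q=\bar M$ satisfies*
$$
\dot Q=\dot{\bar\Gamma},\qquad \tfrac34I+\bar\Gamma\preceq Q\preceq I+\bar\Gamma.\tag{9}
$$

*Proof.* Averaging removes the Laplacian terms. Hence $\bar q=\bar g$ and $Q=I+\bar\Gamma-\bar\Gamma(0)$. Finally, $0\preceq\Gamma_i(0)=\tau_0^2\mathcal A_i^*\mathcal A_i\preceq I/4$. ∎

**Proposition 2 (Exact Realization).** *On a fixed undirected graph, consider a solution of (2), (7), (8). On its interval of existence, $S_i(x_i)\succ0$, and the variables*
$$
x_i,\qquad q_i=\tau R_i^{-\top}p_i,\qquad M_i=(R_iR_i^\top)^{-1}
$$
*solve (4). Moreover,*
$$
T_{ij}=R_i^{-1}R_j,\qquad \tau R_i\xi_{ij}=x_j-x_i,\qquad \mathcal V_i^*\mathcal V_i=R_i^\top\Gamma_iR_i.\tag{10}
$$

*Proof.* Let $\dot G_i=-\frac12Y_iG_i$ with $G_i(0)=I$. Both $R_i$ and $G_i$ solve linear matrix equations, so they are invertible, with
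$$
\tfrac d{dt}R_i^{-1}=N_iR_i^{-1},\qquad \tfrac d{dt}G_i^{-1}=\tfrac12G_i^{-1}Y_i,\qquad \tfrac d{dt}(\mathcal V_iR_i^{-1})=\mathcal U_iR_i^{-1}.
$$
Introduce the four defects
$$
\begin{aligned}
E^1_{ij}&=R_iT_{ij}R_j^{-1}-I,& E^2_{ij}&=\tau R_i\xi_{ij}-(x_j-x_i),\\
E^3_iu&=\tau^{-1}G_i^{-1}(\mathcal V_iR_i^{-1}u)G_i^{-\top}-\mathcal A_iu,\quad& E^4_i&=(G_i^\top G_i)^{-1}-S_i(x_i).
\end{aligned}
$$
The product rule yields
$$
\dot E^1_{ij}=0,\qquad \dot E^2_{ij}=E^1_{ij}\dot x_j,\qquad \dot E^3_i=0,\qquad \dot E^4_i=E^3_i\dot x_i.\tag{11}
$$
All defects vanish at $t=0$, hence identically.

Therefore $G_i^\top G_i=S_i(x_i)^{-1}$, $\mathcal V_iu=\tau Z_i(R_iu)$ and $Y_i=Z_i(\dot x_i)$. With (5), this gives (10) and
$$
\mathcal V_i^*I=-\tau R_i^\top\nabla B_i(x_i),\qquad 2\mathcal V_i^*\mathcal U_i=R_i^\top\dot\Gamma_iR_i.
$$
Substituting these identities into
$$
\dot x_i=\tau R_iv_i,\qquad \dot q_i=\tau R_i^{-\top}\big(\dot p_i+(N_i+\theta I)p_i\big),\qquad \dot M_i=2R_i^{-\top}N_iR_i^{-1}
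$$
and using (6) gives (4). ∎

## IV. Convergence Analysis

**Assumption 1 (Costs).** Each $f_i$ has a locally Lipschitz Hessian with $\mu I\preceq\nabla^2f_i\preceq I$ for some $\mu\in(0,1]$, and $|\nabla f_i(0)|\le1$.

For smooth strongly convex costs, the two upper bounds are a choice of units of cost and length. The bound $D$ refers to these units. Problem (1) then has a unique solution $x^*$.

**Assumption 2 (Mixing).** The matrix $\mathcal L(t)$ is a piecewise continuous Laplacian of a weight-balanced digraph, with $\|\mathcal L(t)\|\le1$. For some $\nu\in(0,1]$, the transition matrix $\Phi$ of $\dot y=-\mathcal L(t)y$ satisfies
$$
\|\Phi(t,s)-\tfrac1n\mathbf 1\mathbf 1^\top\|\le2e^{-\nu(t-s)},\qquad t\ge s.
$$

For a fixed connected undirected graph with $\|\mathcal L\|\le1$, one may take $\nu$ to be the second smallest eigenvalue of $\mathcal L$. A time-varying graph need not be connected at any instant.

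**Assumption 3 (Gains).** The gains are
$$
\eta=\frac{\mu\nu^2}{2^{12}\,n},\qquad \gamma=\frac{\mu\eta}{160\sqrt m}.
$$

The numerical constants are not optimized. Assumptions 1–3 are in force in Lemmas 1–3. We put $\lambda=1/(4\sqrt n)$ and $\sigma=\mu\nu/256$, so that
$$
\eta=\frac{\sigma\nu}{16n},\qquad 5\gamma\sqrt{m/n}=\frac{\mu\eta\lambda}8.\tag{12}
$$

### A. Local Norms

Errors are measured in the average metric $Q(t)$:
$$
\|u\|_t=\tau^{-1}|Q^{1/2}u|,\qquad \|u\|_t^*=\tau^{-1}|Q^{-1/2}u|.
$$
For a family of vectors, we take the root of the sum of squares over the agents. For a symmetric matrix $X$, let $\hat X=Q^{-1/2}XQ^{-1/2}$. For a family $(X_i)$ of such matrices, $\|X\|_t$ is the operator norm of the $nd\times d$ matrix obtained by stacking the $\hat X_i$.

**Lemma 1 (Constraint-Independent Estimates).** *For every vector $u$ and every family of vectors $e$:*

- *(a) $\|Z_i(u)\|_F\le\sqrt n\,\|u\|_t$.*
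- *(b) $\|(H_iu)_i\|_t^*\le2n\|u\|_t$, $\ \|(H_ie_i)_i\|_t^*\le2n\|e\|_t$, and $\|\frac1n\sum_iH_ie_i\|_t^*\le2\|e\|_t$.*
- *(c) $\|\bar r\|_t^*\le\mu\eta\lambda/8$ and $\|r\|_t^*\le n\mu\eta\lambda/8$.*
- *(d) If $\pm\dot\Gamma_i\preceq\eta\Gamma_i$ for all $i$, then $\|\dot\Gamma\|_t\le n\eta$.*

*Proof.* By (9), $\sum_i\hat\Gamma_i\preceq nI$. Together with (5), this gives (a).

For (b), (9) gives $\sum_i\hat H_i\preceq2nI$. Each $\hat H_i$ is positive semidefinite, so $\|\hat H_i\|\le2n$ and $\sum_i\hat H_i^2\preceq4n^2I$. Thus the block column, block diagonal and block row built from the $\hat H_i$ all have norm at most $2n$.

For (c), (5) gives $|\tau^2\nabla B_i^\top u|\le\tau\sqrt{m_i}\,(u^\top\Gamma_iu)^{1/2}$. Hence $\|\tau^2\nabla B_i\|_t^*\le\sqrt{nm_i}$. By Cauchy–Schwarz, the average of these vectors has dual norm at most $\sqrt{m/n}$. Also $|b_i|\le\frac94\sqrt{m_i}$, so $\|\tau b_i\|_t^*\le3\sqrt{m_i}$. Therefore $\|\bar r\|_t^*\le5\gamma\sqrt{m/n}$ and $\|r\|_t^*\le5\gamma\sqrt{nm}$. Now apply (12).

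For (d), the hypothesis gives $Q^{-1/2}\dot\Gamma_iQ^{-1/2}=\hat\Gamma_i^{1/2}C_i\hat\Gamma_i^{1/2}$ with $C_i$ symmetric and $\|C_i\|\le\eta$. The square of this matrix is at most $n\eta^2\hat\Gamma_i$. Summing over $i$ proves the claim. ∎

### B. An Invariant Tube around the Path

For later use, we allow a perturbation of (4). Replace $M_i^{-1}q_i$ in its first equation by $M_i^{-1}q_i+\omega_i(t)$, with $\omega$ bounded and measurable. Call $\omega$ *admissible* if $\|\omega(t)\|_t\le\sigma\lambda$ along the solution. The zero perturbation is admissible, and Proposition 1 and Lemma 1 are unaffected by $\omega$.

**Lemma 2 (Invariant Tube).** *With any admissible perturbation, the solution of (4) exists on $[0,\infty)$ and satisfies*
$$
\|\bar q\|_t^*\le\lambda,\qquad \|\tilde q\|_t^*\le\sigma\lambda,\qquad \|\tilde M\|_t\le\sigma,\qquad \|\tilde x\|_t\le\frac{\mu\eta\lambda}{10}.\tag{13}
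$$
*Moreover, $\|\dot x_i\|_t\le\frac98\eta\lambda$ almost everywhere.*

*Proof.* The field is locally Lipschitz in the state on its domain, and the four quantities in (13) vanish at $t=0$. Suppose that (13) holds on an initial interval. We show that it holds there with strictly smaller constants.

*Step 1: velocities.* Put $\chi_i=M_i^{-1}q_i+\omega_i-Q^{-1}\bar q$. Then
$$
\chi_i=M_i^{-1}(\tilde q_i-\tilde M_iQ^{-1}\bar q)+\omega_i.
$$
Since $\hat M_i\succeq(1-\sigma)I\succeq\frac23I$, we have $\|\chi\|_t\le4\sigma\lambda$. Write
$$
\dot x_i=-\eta Q^{-1}\bar q+e_i,\qquad e=-\mathcal L\tilde x-\eta\chi.
$$
It follows that
$$
\|e\|_t\le\Big(\frac1{10}+\frac1{64}\Big)\mu\eta\lambda\le\frac{\mu\eta\lambda}8,\qquad \|\dot x_i\|_t\le\frac98\eta\lambda.\tag{14}
$$

*Step 2: drift of the metric.* Lemma 1(a) gives $\|Z_i(\dot x_i)\|_F\le9\eta/32$. By (5) and (9),
$$
\pm\dot\Gamma_i\preceq\Big(2\gamma+\frac{9\eta}{16}\Big)\Gamma_i\preceq\eta\Gamma_i,\qquad \pm\dot Q\preceq\eta\bar\Gamma\preceq\eta Q.\tag{15}
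$$
Since $|\dot\tau|\le\gamma\tau$, each of the three local norms changes by a factor of at most $e^{\eta(t-s)}$ between times $s\le t$.

*Step 3: disagreement.* Suppose that $\dot y=-\mathcal Ly+w$ and $\tilde y(0)=0$. Then
$$
\tilde y(t)=\int_0^t\big(\Phi(t,s)-\tfrac1n\mathbf 1\mathbf 1^\top\big)w(s)\,ds.
$$
Because $\eta\le\nu/2$, Assumption 2 and Step 2 give
$$
\|\tilde y(t)\|_t\le\frac4\nu\operatorname*{ess\,sup}_{s\le t}\|w(s)\|_s
$$
in each of the three norms. A term of $w$ that is common to all agents does not contribute.

For $x$ we may therefore take $w=-\eta\chi$. For $M$ we take $w=\dot\Gamma$ and use Lemma 1(d). For $q$, Lemma 1(b), (c) and (14) give $\|\dot g\|_t^*\le3n\eta\lambda$. Using (12),
$$
\|\tilde x\|_t\le\frac{\mu\eta\lambda}{16},\qquad \|\tilde M\|_t\le\frac\sigma4,\qquad \|\tilde q\|_t^*\le\frac34\sigma\lambda.
$$

*Step 4: the mean.* Let $\psi=\|\bar q\|_t^*$ and $y=\tau^{-1}Q^{-1}\bar q$, so that $\psi^2=y^\top Qy$. By (6),
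$$
\dot{\bar q}=-\eta\bar HQ^{-1}\bar q+\frac1n\sum_iH_ie_i+\bar r.
$$
Lemma 1(b), (c) and (14) then give
$$
\frac d{dt}\psi^2\le2\gamma\psi^2-y^\top(2\eta\bar H+\dot Q)y+\frac34\mu\eta\lambda\psi.
$$
By (15) and (9),
$$
2\eta\bar H+\dot Q\succeq2\mu\eta I+\eta\bar\Gamma\succeq\mu\eta Q.
$$
Since $2\gamma\le\mu\eta/80$ and $\psi(0)=0$, we obtain $\psi\le\frac{60}{79}\lambda$.

*Step 5: continuation.* By continuity, (13) holds on the whole maximal interval of existence. There $Q\preceq e^{\eta t}I$ and $M_i\succeq I/2$. The bound on $Z_i(\dot x_i)$ gives $S_i(x_i)\succeq e^{-\eta t}I$. On bounded time intervals, the solution thus stays in a compact subset of its domain, so it is global. ∎

### C. Feasibility and Exponential Convergence

**Lemma 3 (Feasibility and Approximate Optimality).** *Under (13), $S_i(x_j)\succ0$ for all $i,j$. For $z\in\mathcal K$, put $w(z)=\sum_i\operatorname{tr}(S_i(x_i)^{-1}S_i(z))\ge0$. Then*
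$$
\frac{3\tau^2}{4n}w(z)\le\Big(\frac1n\sum_i\nabla f_i(x_i)-\rho\bar b\Big)^{\!\top}(z-\bar x)+\tau|z-\bar x|+2m\tau^2.\tag{16}
$$

*Proof.* We have $G_iS_i(x_j)G_i^\top=I+Z_i(x_j-x_i)$. By Lemma 1(a),
$$
\|Z_i(x_j-x_i)\|_F\le2\sqrt n\,\|\tilde x\|_t<1.
$$
This proves feasibility. It also shows that $U_i=G_iS_i(\bar x)G_i^\top$ satisfies $0\prec U_i\preceq2I$.

Put $u=z-\bar x$ and $W_i=G_iS_i(z)G_i^\top\succeq0$. Then $Z_i(u)=W_i-U_i$ and $w=w(z)=\sum_i\operatorname{tr}W_i$. Hence
$$
\sum_i\nabla B_i(x_i)^\top u\le2m-w,\qquad \sum_i\|Z_i(u)\|_F\le w+2m.
$$
The second inequality and (9) give $|Q^{1/2}u|\le|u|+\tau(w+2m)/\sqrt n$. Since $\|\bar q\|_t^*\le\lambda$,
$$
\bar q^\top u\ge-\tau|u|-\frac{\tau^2}{4n}(w+2m).
$$
Substitute $\bar q=\bar g$ and use the first inequality to obtain (16). ∎

**Theorem 1 (Exponential Convergence of the Tracking Flow).** *Under Assumptions 1–3, the solution of (4) exists on $[0,\infty)$. For all $i,j$ and $t\ge0$,*
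$$
S_i(x_j(t))\succ0,\qquad |x_i(t)|\le\frac{52\sqrt m}\mu,\qquad |x_i(t)-x^*|\le\frac{104\,D\sqrt m}\mu\,e^{-\gamma t}.\tag{17}
$$
*The same holds with any admissible perturbation.*

*Proof.* Existence and feasibility follow from Lemmas 2 and 3. Since $Q\succeq\frac34I$, Lemma 2 gives $|\dot x_i|\le1.3\,\eta\lambda\tau$. By (2), $\int_t^\infty\tau=\rho(t)/\gamma$. Therefore
$$
\int_t^\infty|\dot x_i|\le\frac{52\sqrt m}\mu\,\rho(t).
$$
Each $x_i$ thus converges. The limits coincide because $|\tilde x|=O(\tau)$, and the common limit $x^\infty$ lies in $\mathcal K$.

The left side of (16) is nonnegative. Letting $t\to\infty$ gives $\nabla F(x^\infty)^\top(z-x^\infty)\ge0$ for every $z\in\mathcal K$. Hence $x^\infty=x^*$. The bounds in (17) follow from $x_i(0)=0$ and $\rho(t)\le\min\{1,2De^{-\gamma t}\}$. ∎

We now obtain the main result.

**Theorem 2 (Bounded Polynomial Realization).** *Let Assumptions 1–3 hold on a fixed undirected graph. Then (2), (7), (8) has a unique solution on $[0,\infty)$. It satisfies (17) and*
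$$
\|R_i\|\le\sqrt2,\qquad \|T_{ij}\|\le\sqrt2,\qquad \|\mathcal V_i\|\le\sqrt{2n},\qquad |p_i|\le1,\qquad |\xi_{ij}|\le1.\tag{18}
$$

*Proof.* The field is locally Lipschitz, so there is a unique maximal solution. By Proposition 2, Lemma 2 and Theorem 1 apply to it. In particular,
$$
(1-\sigma)Q\preceq M_i\preceq(1+\sigma)Q,\qquad \Gamma_i\preceq nQ,\qquad R_i^\top M_iR_i=I.
$$
Together with (9) and (10), these give
$$
\|R_i\|^2=\|M_i^{-1}\|\le2,\qquad \|T_{ij}\|^2=\|R_j^\top M_iR_j\|\le2,\qquad \|\mathcal V_i\|^2\le2n.
$$
They also give $|p_i|\le\sqrt2\|q_i\|_t^*\le1$ and $|\xi_{ij}|\le\sqrt2\|x_j-x_i\|_t\le1$. All states are bounded, so the solution is global. ∎

**Remark 1 (What the Rate Depends On).** The parameters $a_{ij}$, $\eta$, $\gamma$ and $\gamma b_i$ have magnitude at most one. With (18), this shows that the rate is not obtained from large gains. The constraint matrices affect (17) only through $D$, which adds a delay $\gamma^{-1}\ln D$. There is no conflict with the lower bound of [4], since the agents read their constraint matrices and the rate depends on $m$.

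**Remark 2 (Nonnegative Sparse Optimization).** For the problem of [1], add the linear form of the $\ell_1$ term to each cost and move the origin into the open orthant. The constraint maps are then diagonal, and $\mathcal V_i$, $R_i$, $T_{ij}$ remain diagonal. Each agent and link needs only $O(d)$ states. Theorem 2 gives exponential convergence for non-quadratic strongly convex costs, with no certificate to compute and no violation of nonnegativity.

### D. Finite Precision and Linear Costs

The frames magnify errors as the constraints become active. The next result shows that the magnification is only polynomial in the target accuracy. For $\epsilon\in(0,1)$, put
$$
t_\epsilon=\frac1\gamma\ln\frac{104\,D\sqrt m}{\mu\epsilon},\qquad \Lambda=\frac{dmD}{\mu\nu\epsilon}\ge2.
$$

**Theorem 3 (Polynomial Precision).** *There is an absolute constant $C$ with the following property. In the setting of Theorem 2, add to every equation of (7), and to each agent's copy of (2), a measurable disturbance with entries of magnitude at most $\delta=\Lambda^{-C}$. Allow errors of the same size in all initial values except $x_i(0)=0$. Then the solution exists on $[0,t_\epsilon]$, satisfies $S_i(x_j)\succ0$ there for all $i,j$, and has $|x_i(t_\epsilon)-x^*|\le\epsilon$.*

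*Proof.* Let $\rho,\tau$ denote the exact clock, and define $G_i$ as in Proposition 2. Fix an absolute constant $C_0$, chosen in Step 3. Let $[0,t_1]\subset[0,t_\epsilon]$ be the largest interval on which all states and all $R_i^{-1}$, $G_i^{\pm1}$ have norm at most $\Lambda^{C_0}$.

Call a quantity *moderate* if it is at most $\Lambda^k$, and *small* if it is at most $\delta\Lambda^k$, where $k$ depends only on $C_0$. The numbers $t_\epsilon$ and $e^{\gamma t_\epsilon}$ are bounded by absolute powers of $\Lambda$. So is $1/\tau\le e^{\gamma t}/\tau_0$ on $[0,t_\epsilon]$.

*Step 1: the defects are small.* The clock field has Lipschitz constant $3\gamma$ on $[-1,2]$. Each agent's clock therefore differs from $\rho$ by at most $\delta(1+t_\epsilon)e^{3\gamma t_\epsilon}$, which is small. On $[0,t_1]$, system (7) thus holds with the exact clock up to small errors, and so does (11).

Integrating first the equations for $E^1,E^3$ and then those for $E^2,E^4$ shows that all four defects are small. For large $C$, it follows that $S_i(x_i)=(G_i^\top G_i)^{-1}-E_i^4$ is positive definite with moderate inverse.

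*Step 2: the perturbation is admissible.* The remaining identities in the proof of Proposition 2 are algebraic. They involve sums over agents and a bounded number of products and inverses of matrices, all moderate. They therefore hold up to small errors. Hence $x_i$, $q_i'=\tau R_i^{-\top}p_i$ and $M_i'=(R_iR_i^\top)^{-1}$ satisfy (4) up to small errors.

Let $(q,M)$ solve the last two equations of (4) exactly along the actual path $x$. These equations are linear and $\|e^{-\mathcal Lt}\|\le1$, so $q'-q$ and $M'-M$ are small. For large $C$, each $M_i$ is therefore positive definite with moderate inverse, and $(x,q,M)$ solves (4) with a small perturbation $\omega$.

Since $Q$, $1/\tau$ and $1/(\sigma\lambda)$ are moderate, $\omega$ is admissible for large $C$. Extend it by zero after $t_1$. Theorem 1 then gives (17) on $[0,t_1]$.

*Step 3: closing the argument.* Use (17), and (16) with $z=0$. They bound $x_i$, $S_i(x_i)$ and $\operatorname{tr}S_i(x_i)^{-1}$ by absolute powers of $\Lambda$. By (5), (9) and (13), the same is true of $\Gamma_i$, $M_i^{\pm1}$ and $q_i$.

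The defects, $q'-q$ and $M'-M$ are small. For large $C$, all states and all $R_i^{-1}$, $G_i^{\pm1}$ are therefore bounded by $\Lambda^{C_1}$, where $C_1$ does not depend on $C_0$. Choose $C_0=C_1+1$ and then choose $C$. The bounds defining $t_1$ are strict, so $t_1=t_\epsilon$, and (17) proves the claim. ∎

**Corollary 1 (Linear and Semidefinite Programs).** *Let the graph be fixed and undirected and satisfy Assumption 2. Let agent $i$ hold $c_i$ with $|c_i|\le1$, and suppose that $\min_{x\in\mathcal K}\bar c^\top x$ has a solution of norm at most $D$. For every $\epsilon\in(0,1)$, a purely polynomial instance of (2), (7), (8) with the state bounds (18) gives every agent a strictly feasible $\epsilon$-optimal point in time*
$$
O\Big(\frac{n\sqrt m}{\nu^2}\ln\frac{mD}\epsilon\Big).
$$
*The number of states does not depend on $\epsilon$.*

*Proof.* Put $\ell=D^2/\epsilon$ and $x=\ell y$. Apply Theorem 2 to the costs $c_i^\top y+\frac12|y|^2$ and the maps $\ell\mathcal A_i$. Here $\mu=1$, and $D$ is replaced by $\ell D$.

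The point $\ell y^*$ minimizes $\bar c^\top x+|x|^2/(2\ell)$ over $\mathcal K$, so it is $\epsilon/2$-optimal. By (17), $|\ell y_i(t)-\ell y^*|\le\epsilon/2$ once $t\ge\gamma^{-1}\ln(208\sqrt m\,D^5/\epsilon^3)$. ∎

## V. Comparison with Other Neurodynamic Designs

Theorem 2 concerns a prescribed initialization and does not assert Lyapunov stability. We now show that the usual stability requirements are incompatible with a guarantee of this kind.

### A. Monotone and Exponentially Stable Flows

Take two agents in $\mathbb R^2$, both with the cost $\frac12|x-(0,1)|^2$. For $\pi=(\alpha,\beta)\in\Pi=[0,\frac14]^2$, give each agent one of the two constraints
$$
x^{(2)}\le\tfrac12\pm(\alpha x^{(1)}-\beta).\tag{19}
$$
Denote the solution by $x^*(\pi)$. Assumption 1 holds with $\mu=1$, and we may take $D=5$ throughout $\Pi$. Theorem 2 therefore solves the entire family to accuracy $\epsilon$ in time $O(\ln(1/\epsilon))$.

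**Theorem 4 (Limits of Stable Lipschitz Flows).** *Consider $\dot\zeta=\mathcal F(\zeta,\pi)$ with output $h(\zeta,\pi)$, where $\mathcal F$ and $h$ are locally Lipschitz on $\mathbb R^N\times\Pi$.*

*(i) Suppose that $-\mathcal F(\cdot,\pi)$ is monotone for an inner product independent of $\pi$. Suppose also that $\zeta(0)$ is Lipschitz in $\pi$ and that the trajectories are uniformly bounded. Then, for some $c>0$,*
$$
\sup_{\pi\in\Pi}|h(\zeta(t),\pi)-x^*(\pi)|\ge\frac c{1+t},\qquad t\ge0.
$$

*(ii) There is no bounded family of equilibria $\zeta^*(\pi)$ with outputs $x^*(\pi)$ that are globally exponentially stable with constants independent of $\pi$.*

*Proof.* We quantify the classical failure of Lipschitz dependence under degenerate constraints [20]. The optimality conditions give
$$
x^*(\alpha,0)=(0,\tfrac12),\qquad x^*(\alpha,\alpha^2/2)=(\alpha/2,\tfrac12).
$$
Suppose that a $\Sigma$-Lipschitz map approximates $x^*$ on $\Pi$ within $\epsilon\in(0,1/32]$. Then $\alpha/2\le2\epsilon+\Sigma\alpha^2/2$. Taking $\alpha=8\epsilon$ gives
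$$
\Sigma\ge\frac1{16\epsilon}.\tag{20}
$$

In case (i), monotonicity shows that the distance between the trajectories for $\pi$ and $\pi'$ grows at rate $O(|\pi-\pi'|)$ at most. The output at time $t$ is thus $O(1+t)$-Lipschitz in $\pi$, and (20) gives the claim.

In case (ii), suppose that such a family exists. Choose a time $t_0$ after which every initial error is halved. Start the flow with parameter $\pi$ at $\zeta^*(\pi')$. This trajectory stays in a fixed bounded set, so Gronwall's inequality shows that it moves by $O(|\pi-\pi'|)$ up to time $t_0$. Hence
$$
|\zeta^*(\pi')-\zeta^*(\pi)|\le\tfrac12|\zeta^*(\pi')-\zeta^*(\pi)|+O(|\pi-\pi'|).
$$
Then $x^*$ is Lipschitz on $\Pi$, which contradicts (20) as $\epsilon\to0$. ∎

Part (i) covers constant-gain descent–ascent on convex–concave augmented Lagrangians, as in [6], [7]. On the family (19), system (7) therefore reduces the worst-case time of these flows from $\Omega(1/\epsilon)$ to $O(\ln(1/\epsilon))$.

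### B. Equilibria of Analytic Flows

In [1], every equilibrium compatible with the tracker initialization is optimal. That property cannot be kept with an analytic field, even for $\min_{x\ge0}\frac12(x-b)^2$, whose solution is $[b]_+=\max\{b,0\}$.

We use two standard facts [21], [22].

- *Łojasiewicz inequality.* Let $\varphi_1,\varphi_2$ be continuous subanalytic functions on a compact subanalytic set, with $\varphi_2^{-1}(0)\subset\varphi_1^{-1}(0)$. Then $|\varphi_1|\le C|\varphi_2|^\vartheta$ for some $C,\vartheta>0$.
- *Puiseux branches.* Over a sufficiently small interval $0<b<b_0$, a bounded subanalytic curve in $\mathbb R^N\times\mathbb R$ is a finite disjoint union of graphs $\zeta=\phi(b^{1/\ell})$, with $\ell\in\mathbb N$ and $\phi$ analytic at $0$.

**Theorem 5 (Spurious Equilibria).** *Let $\mathcal B\subset\mathbb R^N$ be a closed ball. Let the field $\mathcal F(\zeta,b)$ and the scalar output $h(\zeta,b)$ be real-analytic near $\mathcal B\times\{0\}$. Suppose that $\mathcal F(\cdot,0)$ has no zero on $\partial\mathcal B$ and has odd Brouwer degree on $\mathcal B$. Then there are arbitrarily small $|b|$ and points $\zeta\in\mathcal B$ with $\mathcal F(\zeta,b)=0$ and $h(\zeta,b)\ne[b]_+$.*

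The degree condition holds if $\mathcal F(\cdot,0)$ points strictly inward on $\partial\mathcal B$. It also holds on a small ball around an asymptotically stable equilibrium [23].

*Proof.* Suppose that all equilibria with $|b|\le b_0$ have the correct output. Then
$$
|h(\zeta,b)-[b]_+|\le C|\mathcal F(\zeta,b)|^\vartheta\quad\text{on }\mathcal B\times[-b_0,b_0].\tag{21}
$$
Fix an integer $k>1/\vartheta$. By Sard's theorem, the map $\mathcal F/b^k$ on $\{b\ne0\}$ has a regular value $p$. The equation $\mathcal F(\zeta,b)=b^kp$ thus defines a smooth semianalytic curve over $b\ne0$.

For small $b>0$, this curve avoids $\partial\mathcal B$ and consists of finitely many Puiseux branches. Their tangents are transverse to the level sets of $b$, so the zeros of $\mathcal F(\cdot,b)-b^kp$ are nondegenerate. By invariance of the degree, the number of branches is odd.

Write each branch as $\phi(b^{1/\ell})$ with $\ell$ minimal. By analyticity,
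$$
\mathcal F(\phi(s),s^\ell)=s^{\ell k}p
$$
for small $s$ of either sign, and $\phi(0)$ is interior to $\mathcal B$. If $\ell$ is even, then $\phi(-b^{1/\ell})$ is also a branch with the same $\ell$. It is a different branch, since otherwise $\phi$ would be even and $\ell$ would not be minimal. Branches with even $\ell$ therefore occur in pairs, so some branch has odd $\ell$.

Along that branch, (21) gives
$$
h(\phi(s),s^\ell)=[s^\ell]_++o(|s|^\ell).
$$
The meromorphic function $s^{-\ell}h(\phi(s),s^\ell)$ then tends to $1$ as $s\downarrow0$ and to $0$ as $s\uparrow0$. This is impossible. ∎

## VI. Conclusion

For smooth strongly convex costs and a known common interior point, private LMIs can be enforced on a fixed connected undirected graph by a network that is polynomial apart from local Hessian–vector products. The network has bounded states, keeps every agent feasible for all constraints, and converges at an exponential rate independent of the constraint matrices. It tolerates disturbances of inverse-polynomial size over the horizon needed for a given accuracy. The underlying tracking flow also converges on mixing time-varying balanced digraphs.

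The costs of the design are a prescribed initialization, gains that use global bounds, and matrix-valued link states for general constraints. Theorems 4 and 5 show that uniform global exponential stability and optimality of all equilibria are not available in the settings they cover. Sharper dependence on $n$, $\mu$ and $\nu$, and a bounded realization that survives link outages, remain open.
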